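# Minimax-Optimal Pessimism against Adversarial State Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learning (RL) agent can lose much of its return when an attacker perturbs its observations. Sun and Zheng (2024) proposed pessimistic Q-learning as a defense. For its value-iteration version in Lipschitz environments, they bounded the asymptotic gap to the attack-free optimum by $(1+\gamma)\Delta/(1-\gamma)^2$, where $\Delta$ is a one-step error proportional to the attack budget. In this work, we determine the smallest gap that any defense can guarantee, exactly, for every discount factor, norm, and number of actions. It is smaller than $\Delta/(1-\gamma)$, and a convergent iteration with a randomized stationary policy attains it. No history-dependent policy has a better guarantee. We also give a tight analysis of the original method. The exponent $2$ is unavoidable for pessimistic Q-iteration, whereas synchronous pessimistic Q-learning loses only $O(\Delta/(1-\gamma)^{3/2})$, and the exponent $3/2$ is sharp.

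## 1 Introduction

Reinforcement learning (RL) policies act on what their sensors report. An attacker who changes these reports slightly can induce poor actions without touching the environment (Huang et al., 2017; Zhang et al., 2020). Before deploying a policy in a safety-critical system, one therefore wants to know how much return such an attack can remove.

Existing defenses regularize the policy (Zhang et al., 2020), estimate its worst-case value (Liang et al., 2022), or train it against a learned attacker (Zhang et al., 2021). Sun and Zheng (2024) let the agent take the maximin action over all states consistent with its observation. Their Theorem 1 shows that the joint agent–attacker policies $\tilde\pi_n$ of the resulting Q-iteration satisfy

$$
\limsup_{n\to\infty}\|Q^*-Q^{\tilde\pi_n}\|_\infty\le\frac{1+\gamma}{(1-\gamma)^2}\Delta,\qquad \Delta=2\epsilon\gamma\Big(l_r+l_p|S|\frac{R_{\max}}{1-\gamma}\Big). \tag{1}
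$$

Here $\epsilon$ is the attack budget, and $l_r,l_p$ are Lipschitz constants of the rewards and transition probabilities.

This result leaves two questions open. First, what is the best guarantee that any defense can give? A standard argument (cf. Singh and Yee, 1994) already gives $\Delta/(1-\gamma)$ for the policy that is greedy with respect to $Q^*$. Removing one factor of $1/(1-\gamma)$ from (1) therefore does not settle the matter. Second, how much does the maximin method really lose? Bound (1) has no accompanying lower bound, and it does not cover the Q-learning algorithm.

In this work, we answer the first question exactly. We answer the second up to a constant factor for synchronous updates. The table summarizes the results. The constants $L$, $l_{tv}$, and $m_k<2$ are defined in Section 3, and $\Delta_0=2\epsilon\gamma L\le\Delta$.

| Method | Asymptotic loss bound | Tightness |
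|---|---|---|
| Pessimistic Q-iteration (Sun and Zheng) | $(1+\gamma)\Delta/(1-\gamma)^2$ | |
| Greedy policy of $Q^*$ (standard) | $\Delta_0/(1-\gamma)$ | |
| Pessimistic Q-iteration (Theorems 2, 3) | $\Delta_0/(1-\gamma)^2$ | within a factor $\gamma$ as $\epsilon\to0$ |
| Synchronous pessimistic Q-learning (Theorems 2, 3) | $(1+\gamma)\Delta_0/(1-\gamma)^{3/2}$ | within a constant factor |
| **Penalized Q-iteration (Theorem 1)** | $\dfrac{\gamma m_k\epsilon L}{1-\gamma+\gamma m_k\epsilon\, l_{tv}}$ | **exactly optimal among all policies** |

## 2 Background

### 2.1 Reinforcement Learning

We consider an MDP $\langle S,A,P,R,\gamma\rangle$ with $\gamma\in(0,1)$ and $k=|A|\ge2$ actions. The state space $S$ is a finite subset of $\mathbb R^d$, which carries an arbitrary norm $\|\cdot\|$. We write $(PV)(s,a)=\sum_{s'}P(s'|s,a)V(s')$ and $x_+=\max\{x,0\}$. The optimal Q-function $Q^*$ is the fixed point of the $\gamma$-contraction $T^*Q=R+\gamma P\max_aQ(\cdot,a)$, and $V^*=\max_aQ^*(\cdot,a)$. Inequalities between functions are entrywise.

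### 2.2 State Adversarial Attacks and Pessimistic Q-Learning

At time $t$ the attacker shows the agent a state $\tilde s_t\in B_\epsilon(s_t)=\{s\in S:\|s-s_t\|\le\epsilon\}$, where $\epsilon>0$. Rewards and transitions depend on the true state $s_t$. The attack policy $\omega$ may be randomized and history-dependent. Let $Q^{\pi\circ\omega}(s,a)$ be the expected discounted return when $(s_0,a_0)=(s,a)$ and the players follow $\pi$ and $\omega$ afterwards.

**Definition 1.** The loss of a policy $\pi$ is $\mathrm{Loss}(\pi)=\sup_\omega\|Q^*-Q^{\pi\circ\omega}\|_\infty$.

Note that $Q^{\pi\circ\omega}\le Q^*$. The loss is at least the gap in (1), which refers to one particular attacker.

Sun and Zheng derive from a Q-function the maximin policy, its attacked value, and an update:

$$
\pi_Q(\tilde s)=\operatorname*{argmax}_a\min_{\bar s\in B_\epsilon(\tilde s)}Q(\bar s,a),\qquad v_Q(s)=\min_{\tilde s\in B_\epsilon(s)}Q(s,\pi_Q(\tilde s)),\qquad FQ=R+\gamma Pv_Q .
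$$

We break ties by a fixed order on $A$. Their tabular algorithms start from $Q_0=0$ and have the form

$$
Q_{n+1}(s,a)=(1-\alpha_n(s,a))Q_n(s,a)+\alpha_n(s,a)\,y_n(s,a). \tag{2}
$$

We assume $\alpha_n(s,a)\in[0,1]$ and $\sum_n\alpha_n(s,a)=\infty$ almost surely, and we use the following terms.

- The scheme is *exact* if $y_n=FQ_n$.
- It is *sampled* if $y_n(s,a)=R(s,a)+\gamma v_{Q_n}(s')$, where $s'\sim P(\cdot|s,a)$ given the past and the current step sizes. In this case we also assume $\sum_n\alpha_n(s,a)^2<\infty$ almost surely.
- It is *synchronous* if all pairs share a deterministic step size $\alpha_n>0$.

Pessimistic Q-iteration is the exact scheme with $\alpha_n=1$, and pessimistic Q-learning is a sampled scheme. The joint policy $\tilde\pi_n$ consists of $\pi_{Q_n}$ and the attacker that attains the minimum in $v_{Q_n}$. Appendix A discusses further related work.

## 3 Pessimism with Regret Minimization and Value Penalties

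We first make two changes to pessimistic Q-iteration and show that together they give the optimal guarantee. We then return to the original method.

### 3.1 Strategy I - Randomizing Against the Worst-Case Regret

The agent cannot control the value of the state it already occupies. It can control how far its action falls short of the best action there. Given $Q$ and an observation $\tilde s$, we therefore choose the distribution

$$
\pi(\cdot|\tilde s)\in\operatorname*{argmin}_{q}\ \max_{s\in B_\epsilon(\tilde s)}\Big[\max_aQ(s,a)-\sum_aq(a)Q(s,a)\Big], \tag{3}
$$

where $q$ ranges over distributions on $A$. This is a linear program. Regret criteria have been used in robust planning and RL before (Rigter et al., 2021; Belaire et al., 2024). We show that the worst case of (3) is governed by the following constant.

**Definition 2.** The $k$-point energy of the unit ball is

$$
m_k=\max\Big\{\sum_{i,j=1}^k\mu_i\mu_j\|x_i-x_j\|\ :\ \|x_i\|\le1,\ \mu_i\ge0,\ \sum_i\mu_i=1\Big\}.
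$$

Since $\sum_{i\ne j}\mu_i\mu_j\le1-1/k$, we have $m_k\le2(1-1/k)$. Uniform weights on vertices of the ball give equality for $\ell_\infty$ when $k\le2^d$, and for $\ell_1$ when $k\le2d$. For $\ell_2$, Cauchy–Schwarz and $\sum\mu_i\mu_j\|x_i-x_j\|^2\le2$ give $m_k\le\sqrt{2(1-1/k)}$. A regular simplex attains this value when $k\le d+1$.

### 3.2 Strategy II - Keeping the Iteration Monotone Using a Penalty

The operator $F$ is not monotone, and its iterates can oscillate forever. We instead charge a fixed penalty $c$ at each step and truncate values at zero, a device borrowed from offline RL (Jin et al., 2021; Li et al., 2024). The penalty narrows the range of the values, which in turn reduces the regret that the penalty must cover. We will choose $c$ so that the two agree.

> **Algorithm 1: Penalized Q-Iteration**
>
> **Input:** penalty $c$. Set $Q_0=0$. For $n=0,1,2,\dots$:
>
> 1. Obtain $\pi_n$ from $Q_n$ by (3).
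> 2. Set $V_n(s)=(\max_aQ_n(s,a)-c)_+$ for all $s$.
> 3. Set $Q_{n+1}=R+\gamma PV_n$.

Step 1 does not affect the iteration, so it is needed only for the policy that is deployed.

### 3.3 Bounding Performance Loss of Penalized Q-Iteration

We use two assumptions, with positive constants $l_r$, $l_{tv}$, and $R_{\max}$.

**Assumption 1.** For all $s_1,s_2\in S$ and $a\in A$,

$$
|R(s_1,a)-R(s_2,a)|\le l_r\|s_1-s_2\|,\qquad \tfrac12\|P(\cdot|s_1,a)-P(\cdot|s_2,a)\|_1\le l_{tv}\|s_1-s_2\|.
$$

**Assumption 2.** $0\le R(s,a)\le R_{\max}$ for all $s,a$.

Define

$$
L=l_r+\frac{\gamma\, l_{tv}R_{\max}}{1-\gamma},\qquad \Delta_0=2\epsilon\gamma L,\qquad \Lambda(m)=\frac{\gamma m\epsilon L}{1-\gamma+\gamma m\epsilon\, l_{tv}} .
$$

Sun and Zheng assume that each entry $P(s'|\cdot,a)$ is $l_p$-Lipschitz. This implies Assumption 1 with $l_{tv}=\lfloor|S|/2\rfloor l_p$, because a difference of two distributions has at most $\lfloor|S|/2\rfloor$ entries of one of the two signs. Hence $\Delta_0\le\Delta$. They state only an upper bound on $R$, but their proof uses a two-sided one. Shifting rewards from $[-R_{\max},R_{\max}]$ to $[0,2R_{\max}]$ still leaves $\Delta_0\le\Delta$.

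**Theorem 1.** *Consider MDPs satisfying Assumptions 1 and 2.*

*(a) With $c=\min\{R_{\max},\frac{1-\gamma}{\gamma}\Lambda(m_k)\}$, Algorithm 1 satisfies, for every $n\ge0$,*

$$
\mathrm{Loss}(\pi_n)\le\Lambda(m_k)+\frac{\gamma^{n+1}R_{\max}}{1-\gamma}.
$$

*(b) Fix any norm, any $k$ and $\gamma$, and any parameters with $2\epsilon l_r\le R_{\max}$ and $2\epsilon l_{tv}\le1$. There is an MDP on which every randomized, history-dependent policy has loss at least $\Lambda(m_k)$. This holds even if the agent is told all past true states and rewards.*

*(c) For the same parameters, the optimal guarantee among deterministic stationary policies is $\Lambda(2)$.*

The conditions in (b) say that Assumption 1 is not vacuous at distance $2\epsilon$. Throughout this range, $\Lambda(m_k)$ is the exact minimax loss. It satisfies

$$
\Lambda(m_k)<\frac{m_k}{2}\cdot\frac{\Delta_0}{1-\gamma}\le\Big(1-\frac1k\Big)\frac{\Delta}{1-\gamma},
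$$

so it improves on both (1) and the greedy bound. Since $\Lambda(m_k)<\Lambda(2)$, a stationary policy must randomize to attain it.

The upper bound rests on the fact that (3) has regret at most $m_k\epsilon$ times the Lipschitz constant of $Q$. This makes $Q_{n+1}$ a lower bound on the return of $\pi_n$ under every attack. The lower bound places states at a configuration that attains $m_k$. Details are in Appendix B.1. The guarantee can also be learned from samples.

**Corollary 1.** *Run (2), possibly asynchronously, under the sampling and step-size conditions of a sampled scheme, with target $R(s,a)+\gamma(\max_{a'}Q_n(s',a')-c)_+$ and $c$ as in Theorem 1. The policies (3) satisfy $\limsup_n\mathrm{Loss}(\pi_n)\le\Lambda(m_k)$ almost surely.*

### 3.4 Bounding Performance Loss of Maximin Updates

We now keep the policy and the target of Sun and Zheng unchanged. The worst-case loss turns out to depend on the step size.

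**Theorem 2.** *Under Assumptions 1 and 2, the following hold almost surely for exact and sampled schemes.*

*(a) Every scheme, synchronous or not, satisfies $\limsup_n\mathrm{Loss}(\pi_{Q_n})\le\Delta_0/(1-\gamma)^2$.*

*(b) A synchronous scheme with $\alpha=\limsup_n\alpha_n$ satisfies*

$$
\limsup_{n\to\infty}\mathrm{Loss}(\pi_{Q_n})\le\frac{\Delta_0}{1-\gamma}+\frac{\gamma\Delta_0}{(1-\gamma)^{3/2}(1-\alpha\gamma)^{1/2}} .
$$

**Theorem 3.** *Let $\gamma\ge1/2$ and $2\epsilon L\le(1-\gamma)R_{\max}/4$. For every synchronous scheme, exact or sampled, with $\alpha_n\to\alpha\in[0,1]$, there is a two-action MDP satisfying Assumptions 1 and 2 on which, almost surely,*

$$
\limsup_{n\to\infty}\|Q^*-Q^{\tilde\pi_n}\|_\infty\ge\frac{\gamma\Delta_0}{4(1-\gamma)^{3/2}(1-\alpha\gamma)^{1/2}} .
$$

*If $\alpha=1$, the right side can be replaced by any number below $\dfrac{\gamma\Delta_0}{(1-\gamma)(1-\gamma+2\gamma\epsilon l_{tv})}$.*

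The bounds in Theorems 2(b) and 3 differ by a factor of at most $12$. Q-iteration has $\alpha=1$ and exponent $2$. Synchronous Q-learning has $\alpha=0$ and exponent $3/2$.

For Theorem 2, we bound the loss through the residual $Q_n-FQ_n$ and show that averaging shrinks this residual even when $Q_n$ does not converge. For Theorem 3, we build four states on which the algorithm oscillates. The oscillation times a sequence of value drops along a chain so that they reach its head together. The proofs are in Appendices B.2 and B.3.

## 4 Conclusion and Limitations

We found the exact worst-case cost of bounded state perturbations in Lipschitz MDPs and an algorithm that attains it. We also found the worst-case loss of synchronous maximin updates, up to a constant, for every limiting step size.

Several limitations remain. First, our optimality is over a class of MDPs, and on a particular MDP a history-dependent policy may do better. Second, the penalty requires the Lipschitz constants, or upper bounds on them. Third, we do not prove the exponent $3/2$ for asynchronous on-policy maximin updates, which are covered only by Theorem 2(a). Finally, the results are tabular, and we report no experiments.

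## References

- R. Belaire, P. Varakantham, T. Nguyen, and D. Lo. Regret-based defense in adversarial reinforcement learning. *AAMAS*, 2024. arXiv:2302.06912.
- D. Bertsekas and J. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.
- G. Björck. Distributions of positive mass, which maximize a certain generalized energy integral. *Ark. Mat.*, 3:255–269, 1956.
- B. Bozkurt, A. Mahajan, A. Nayyar, and Y. Ouyang. Sub-optimality bounds for certainty equivalent policies in partially observed systems. arXiv:2602.02814, 2026.
- M. Bravo, R. Cominetti, and M. Pavez-Signé. Rates of convergence for inexact Krasnosel'skii–Mann iterations in Banach spaces. *Math. Program.*, 2019. arXiv:1705.09340.
- S. Huang, N. Papernot, I. Goodfellow, Y. Duan, and P. Abbeel. Adversarial attacks on neural network policies. arXiv:1702.02284, 2017.
- Y. Jin, Z. Yang, and Z. Wang. Is pessimism provably efficient for offline RL? *ICML*, 2021.
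- B. G. Kaplowitz, D. Bohnet Zurcher, A. Agrawal, T. Jafari, C. Schroeder de Witt, and P. W. Goldberg. Epsilon-Nash equilibria in history-dependent SA-MDPs. arXiv:2609.18829, 2026.
- G. Li, L. Shi, Y. Chen, Y. Chi, and Y. Wei. Settling the sample complexity of model-based offline reinforcement learning. *Ann. Statist.*, 2024.
- Y. Liang, Y. Sun, R. Zheng, and F. Huang. Efficient adversarial training without attacking: Worst-case-aware robust reinforcement learning. *NeurIPS*, 2022.
- M. Rigter, B. Lacerda, and N. Hawes. Minimax regret optimisation for robust planning in uncertain Markov decision processes. *AAAI*, 2021.
- D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Math. Oper. Res.*, 2014.
- B. Scherrer and B. Lesner. On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. *NeurIPS*, 2012.
- S. Singh and R. Yee. An upper bound on the loss from approximate optimal-value functions. *Machine Learning*, 1994.
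- X. Sun and Z. Zheng. Belief-enriched pessimistic Q-learning against adversarial state perturbations. *ICLR*, 2024. arXiv:2403.04050.
- A. Venkatesh, X. Sun, and Z. Zheng. Pessimistic-behavior / greedy-target Q-learning against adversarial state perturbations. arXiv:2611.35520, 2026.
- R. Wolf. On the average distance property and certain energy integrals. *Ark. Mat.*, 35:387–400, 1997.
- H. Zhang, H. Chen, C. Xiao, B. Li, M. Liu, D. Boning, and C.-J. Hsieh. Robust deep reinforcement learning against adversarial perturbations on state observations. *NeurIPS*, 2020.
- H. Zhang, H. Chen, D. Boning, and C.-J. Hsieh. Robust reinforcement learning on state observations with learned optimal adversary. *ICLR*, 2021.

# Appendix

## A Related Work

### A.1 Guarantees under State Perturbations

The closest work is Sun and Zheng (2024), whose setting and benchmark we keep. They showed that the maximin update need not be a contraction. Venkatesh et al. (2026) study experimentally whether its robustness comes from the training target or from the test-time rule. Zhang et al. (2020) bound the damage to a given policy in terms of that policy's smoothness. Bozkurt et al. (2026) bound the cost of acting on a state estimate in a partially observed system in terms of the estimation error.

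Kaplowitz et al. (2026) compute approximate history-dependent equilibria and give instances where history helps the agent. Theorem 1 shows that history does not improve the worst case over Lipschitz MDPs.

### A.2 Error Propagation in Dynamic Programming

The factor $(1-\gamma)^{-2}$ is classical in approximate dynamic programming. Chain examples show that it is tight when errors can be chosen freely (Bertsekas and Tsitsiklis, 1996; Scherrer and Lesner, 2012). Our chain with a self-loop follows these examples. The added difficulty is that a fixed finite MDP must make the algorithm produce the errors itself, infinitely often.

Bravo et al. (2019) prove square-root residual bounds for averaged iterations with errors. For step sizes bounded away from $1$, restarting their bound gives the order of Lemma 5. Our proof uses the same idea of bounding distances between all pairs of iterates, and gives an explicit constant for all step sizes.

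### A.3 Energy Integrals and Posterior Sampling

Maximal average distances such as $m_k$ are classical in metric geometry (Björck, 1956; Wolf, 1997). The exchange of two identically distributed indices in Lemma 3 is familiar from the analysis of posterior sampling (Russo and Van Roy, 2014).

## B Proofs

### B.1 Proof of Theorem 1

We call a Q-function $K$-Lipschitz if $Q(\cdot,a)$ is $K$-Lipschitz for every $a$.

**Lemma 1.** *If $0\le V\le U$, then $R+\gamma PV$ is $(l_r+\gamma l_{tv}U)$-Lipschitz. In particular, $Q^*$ is $L$-Lipschitz.*

*Proof.* The expectations of $V$ under two distributions differ by at most $U$ times their total variation distance. ∎

For a stationary policy $\pi$, let

$$
\underline T^\pi Q(s,a)=R(s,a)+\gamma\sum_{s'}P(s'|s,a)\min_{\tilde s\in B_\epsilon(s')}\sum_{a'}\pi(a'|\tilde s)Q(s',a').
$$

Thus $FQ=\underline T^{\pi_Q}Q$.

**Lemma 2.** *If $\underline T^\pi Q\ge Q-\beta$ for a constant $\beta\ge0$, then $Q^{\pi\circ\omega}\ge\underline T^\pi Q-\gamma\beta/(1-\gamma)$ for every attacker $\omega$.*

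*Proof.* Under any attack, $\mathbb E[R(s_t,a_t)+\gamma Q(s_{t+1},a_{t+1})]\ge\mathbb E[\underline T^\pi Q(s_t,a_t)]$. For $t\ge1$, bound the right side below by $\mathbb E[Q(s_t,a_t)]-\beta$. Multiply by $\gamma^t$ and sum over $t\ge0$. The terms $\gamma^t\mathbb E[Q(s_t,a_t)]$ with $t\ge1$ cancel. ∎

For example, the greedy policy of $Q^*$ satisfies $\underline T^\pi Q^*\ge Q^*-\Delta_0$ by Lemma 1. This gives the standard bound $\Delta_0/(1-\gamma)$.

**Lemma 3.** *If $Q$ is $K$-Lipschitz, then the optimal value of (3) is at most $m_k\epsilon K$.*

*Proof.* Put $r(s,a)=\max_{a'}Q(s,a')-Q(s,a)$ and $M=B_\epsilon(\tilde s)$. By the minimax theorem, the value of (3) is the largest $t$ such that some distribution $\mu$ on $M$ has $\sum_s\mu(s)r(s,a)\ge t$ for all $a$.

Take an optimal vertex $(\mu,t)$ of this linear program. At least $|M|+1$ constraints are tight there, and at most $k+1$ of them are not of the form $\mu(s)\ge0$. Hence $\mu$ is supported on at most $k$ states $s_i$, with weights $\mu_i$.

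Let $a_i$ maximize $Q(s_i,\cdot)$. Averaging the constraints for the actions $a_j$ with weights $\mu_j$ gives

$$
\begin{aligned}
t&\le\sum_{i,j}\mu_i\mu_j\,[Q(s_i,a_i)-Q(s_i,a_j)]\\
&=\sum_{i,j}\mu_i\mu_j\,[Q(s_j,a_j)-Q(s_i,a_j)]\le K\sum_{i,j}\mu_i\mu_j\|s_i-s_j\|.
\end{aligned}
$$

The points $(s_i-\tilde s)/\epsilon$ lie in the unit ball, so the last sum is at most $m_k\epsilon$. ∎

*Proof of Theorem 1(a).* Let $U=(R_{\max}-c)/(1-\gamma)\ge0$. The update is monotone and $Q_1=R\ge Q_0$, so $0\le Q_n\le Q_{n+1}$. Since $R_{\max}+\gamma U-c=U$, induction gives $0\le V_n\le U$. We claim that

$$
\sum_a\pi_n(a|\tilde s)Q_n(s,a)\ge V_n(s)\qquad\text{whenever }\tilde s\in B_\epsilon(s). \tag{4}
$$

If $c=R_{\max}$, then $V_n=0$ and the claim is immediate. Otherwise, the definition of $c$ rearranges to

$$
c=m_k\epsilon\,(l_r+\gamma l_{tv}U).
$$

By Lemmas 1 and 3, the left side of (4) is then at least $\max_aQ_n(s,a)-c$. It is also nonnegative, which proves (4).

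It follows that $\underline T^{\pi_n}Q_n\ge Q_{n+1}\ge Q_n$. Lemma 2 with $\beta=0$ gives $Q^{\pi_n\circ\omega}\ge Q_{n+1}$ for every $\omega$. Finally, $V_n\ge\max_aQ_n(\cdot,a)-c$ implies $\max(Q^*-Q_{n+1})\le\gamma c+\gamma\max(Q^*-Q_n)$. Therefore

$$
Q^*-Q_{n+1}\le\frac{\gamma c}{1-\gamma}+\frac{\gamma^{n+1}R_{\max}}{1-\gamma},
$$

and $\gamma c/(1-\gamma)\le\Lambda(m_k)$. ∎

*Proof of Theorem 1(b).* The maximum in Definition 2 is attained by compactness. After merging equal points and dropping zero weights, a maximizer consists of distinct points $x_1,\dots,x_{k'}$ with $k'\le k$ and weights $\mu_i>0$. The first-order condition in $\mu$ says that $\sum_i\mu_i\|x_i-x_j\|$ does not depend on $j$. Averaging over $j$ gives

$$
\sum_i\mu_i\|x_i-x_j\|=m_k\qquad\text{for every }j. \tag{5}
$$

The states are the points $\epsilon x_i$, the origin, and an absorbing sink with reward $0$. At a non-sink state $s$, action $j\le k'$ earns $R_{\max}-l_r\|s-\epsilon x_j\|$ and leads to the sink with probability $l_{tv}\|s-\epsilon x_j\|$. Otherwise the next state is $\epsilon x_i$ with $i\sim\mu$. Any remaining actions duplicate action $1$. The parameter conditions make these rewards and probabilities valid, and Assumption 1 holds once the sink is placed far enough away.

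Without an attack, playing $i$ at $\epsilon x_i$ earns $R_{\max}$ forever. Thus $Q^*(\epsilon x_1,1)=R_{\max}/(1-\gamma)$.

Now let the attacker report the origin at every non-sink state. For $t\ge1$, condition on the whole past and on not being in the sink. The index of $s_t$ has law $\mu$ and is independent of $a_t$. By (5), the expected reward is $R_{\max}-m_k\epsilon l_r$ and the probability of moving to the sink is $m_k\epsilon l_{tv}$, whatever the agent does. Hence

$$
Q^*(\epsilon x_1,1)-Q^{\pi\circ\omega}(\epsilon x_1,1)=\gamma\Big(\frac{R_{\max}}{1-\gamma}-\frac{R_{\max}-m_k\epsilon l_r}{1-\gamma+\gamma m_k\epsilon l_{tv}}\Big)=\Lambda(m_k).\qquad∎
$$

*Proof of Theorem 1(c).* For a $K$-Lipschitz $Q$, the maximin action has regret at most $2\epsilon K$. The proof of (a) therefore applies with $\pi_{Q_n}$ in place of (3) and $2$ in place of $m_k$. There are finitely many deterministic stationary policies, so one of them has loss at most $\Lambda(2)$.

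For the lower bound, use the construction in (b) with unit vectors $x_1=-x_2$. Change the transitions so that action $j$ leads to $\epsilon x_{3-j}$ whenever it avoids the sink. Suppose the policy plays $j$, or a duplicate of $j$, at the origin. Starting from $(\epsilon x_j,j)$, it then plays $j$ at $\epsilon x_{3-j}$ until it reaches the sink. The last display applies with $2$ in place of $m_k$. ∎

**Remark.** Part (b) is also exact under the entrywise assumption of Sun and Zheng whenever $m_k$ is attained by uniform weights on $k$ distinct points. This includes the equality cases listed after Definition 2. Split the sink into $k$ distant, equally likely copies. Each transition entry is then Lipschitz with constant $l_p=l_{tv}/k$, and $\lfloor|S|/2\rfloor=k$.

### B.2 Proofs of Theorem 2 and Corollary 1

For a sequence $f=(f_n)$, define its running average entrywise by

$$
(\Phi f)_0=0,\qquad(\Phi f)_{n+1}=(1-\alpha_n)(\Phi f)_n+\alpha_nf_n .
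$$

We first record two standard facts of stochastic approximation.

**Lemma 4.** *(i) If $x_{n+1}\le(1-a_n)x_n+a_nu_n$ with $a_n\in[0,1]$ and $\sum a_n=\infty$, then $\limsup x_n\le\limsup u_n$.*

*(ii) In (2), let the targets be uniformly bounded with conditional means $f_n$. If $y_n=f_n$, or if the step sizes are square-summable, then $Q_n-(\Phi f)_n\to0$ almost surely.*

*Proof.* (i) For $u>\limsup u_n$, we eventually have $(x_{n+1}-u)_+\le(1-a_n)(x_n-u)_+$, so $(x_n-u)_+\to0$.

(ii) Fix an entry and put $Z_n=Q_n-(\Phi f)_n$. The martingale $\sum_i\alpha_i(y_i-f_i)$ has summable conditional variances, so it converges almost surely. Its tails $r_n=\sum_{i\ge n}\alpha_i(y_i-f_i)$ tend to $0$ and satisfy $Z_{n+1}+r_{n+1}=(1-\alpha_n)(Z_n+r_n)+\alpha_nr_n$. Apply (i) to $|Z_n+r_n|$. ∎

**Lemma 5.** *Let $Y_n,f_n$ be bounded sequences in a normed space with $Y_{n+1}=(1-\alpha_n)Y_n+\alpha_nf_n$, where $0\le\alpha_n\le\alpha\le1$ and $\sum\alpha_n=\infty$. Suppose $\|f_n-f_m\|\le\gamma\|Y_n-Y_m\|+\eta$ for all $m,n$. Then*

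$$
\limsup_n\|f_n-Y_n\|\le\frac{\eta}{\sqrt{(1-\gamma)(1-\alpha\gamma)}} .
$$

*Proof.* Let $\lambda=\sqrt{(1-\gamma)/(1-\alpha\gamma)}\le1$ and $E=\eta/(1-\gamma)$. For $x\in[0,\alpha]$,

$$
\begin{aligned}
(1-\lambda x)\big[(1-x)(1-\lambda)+\gamma x\big]-(1-\lambda)&=x\big[(1-x)\lambda^2+x(1-\gamma)\lambda-(1-\gamma)\big]\\
&\ge x\big[(1-\gamma x)\lambda^2-(1-\gamma)\big]\ge0 .
\end{aligned}\tag{6}
$$

Put $w_{m,n}=\prod_{i=m}^{n-1}(1-\lambda\alpha_i)$ and $h_m=\big(\sup_n\|f_n-Y_0\|\big)\prod_{i<m}(1-(1-\gamma)\alpha_i)$. We prove by induction on $n$ that, for all $m\le n$,

$$
\|Y_n-Y_m\|\le E(1-w_{m,n})+h_m, \tag{7}
$$

$$
\|f_n-Y_m\|\le E\big(1-(1-\lambda)w_{m,n}\big)+h_m. \tag{8}
$$

Inequality (7) is trivial when $m=n$. Suppose it holds for a given $n$ and all $m\le n$. The hypothesis then gives $\|f_n-f_m\|\le E(1-\gamma w_{m,n})+\gamma h_m$.

We deduce (8) for this $n$ by induction on $m$. The case $m=0$ follows from the definition of $h_0$. For $m<n$,

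$$
\begin{aligned}
\|f_n-Y_{m+1}\|&\le(1-\alpha_m)\|f_n-Y_m\|+\alpha_m\|f_n-f_m\|\\
&\le E\big(1-[(1-\alpha_m)(1-\lambda)+\gamma\alpha_m]\,w_{m,n}\big)+h_{m+1}\\
&\le E\big(1-(1-\lambda)w_{m+1,n}\big)+h_{m+1},
\end{aligned}
$$

where the last step uses (6). Combining (7) and (8) with weights $1-\alpha_n$ and $\alpha_n$ gives (7) for $n+1$. This completes the induction.

Taking $m=n$ in (8) yields $\|f_n-Y_n\|\le\lambda E+h_n$, and $h_n\to0$. ∎

*Proof of Theorem 2.* All iterates lie in $[0,R_{\max}/(1-\gamma)]$. Let $f_n=FQ_n$ and $Y_n=(\Phi f)_n$. We work on the event $Q_n-Y_n\to0$, which has probability one by Lemma 4(ii).

(a) Since $FQ\le T^*Q$, Lemma 4(i) shows that $u=\limsup_n\max(Q_n-Q^*)_+$ satisfies $u\le\gamma u$. Thus $u=0$.

Let $e_n=\max(Q^*-Q_n)_+$. If $\tilde s\in B_\epsilon(s)$ and $a^*$ is optimal at $s$, then

$$
Q_n(s,\pi_{Q_n}(\tilde s))\ge\min_{\bar s\in B_\epsilon(\tilde s)}Q_n(\bar s,a^*)\ge V^*(s)-2\epsilon L-e_n .
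$$

Hence $Q^*-f_n\le\Delta_0+\gamma e_n$. Lemma 4(i) gives $\limsup e_n\le\Delta_0/(1-\gamma)$, and therefore

$$
\limsup_n\max(Q^*-f_n)\le\frac{\Delta_0}{1-\gamma}. \tag{9}
$$

Apply Lemma 2 with $\beta_n=\max(Q_n-f_n)_+$. Together with (9), it gives

$$
\limsup_n\mathrm{Loss}(\pi_{Q_n})\le\frac{\Delta_0+\gamma\limsup_n\beta_n}{1-\gamma}. \tag{10}
$$

By (9) and $u=0$, we have $\limsup\beta_n\le\Delta_0/(1-\gamma)$. This proves (a).

(b) Each $f_n$ is $L$-Lipschitz by Lemma 1. All entries share the same step sizes, so $Y_n$ is $L$-Lipschitz too. Since $Q_n-Y_n\to0$, the maximin rule gives

$$
\max_aY_n(s,a)-2\epsilon L-o(1)\le v_{Q_n}(s)\le\max_aY_n(s,a)+o(1).
$$

Every entry of $T^*Y_n-f_n$ therefore lies in $[-o(1),\Delta_0+o(1)]$. For any $\eta>\Delta_0$ and all large $m,n$, it follows that $\|f_n-f_m\|_\infty\le\gamma\|Y_n-Y_m\|_\infty+\eta$.

Apply Lemma 5 to the sequences from time $N$ on, with step-size bound $\sup_{n\ge N}\alpha_n$. Letting $N\to\infty$ and $\eta\downarrow\Delta_0$ gives $\limsup\beta_n\le\Delta_0/\sqrt{(1-\gamma)(1-\alpha\gamma)}$. Substitute this in (10). ∎

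*Proof of Corollary 1.* The update of Algorithm 1 is a $\gamma$-contraction. Let $\bar Q$ be its fixed point. The sampled iterates are bounded, and Lemma 4 gives $\limsup\|Q_n-\bar Q\|_\infty\le\gamma\limsup\|Q_n-\bar Q\|_\infty$. Thus $Q_n\to\bar Q$ almost surely.

The policy $\pi_n$ solves (3) for $\bar Q$ up to an error of $4\|Q_n-\bar Q\|_\infty$. The argument for (4) then gives $\underline T^{\pi_n}\bar Q\ge\bar Q-o(1)$. The proof of Theorem 1(a) also gives $Q^*-\bar Q\le\Lambda(m_k)$. Lemma 2 completes the proof. ∎

### B.3 Proof of Theorem 3

In a synchronous scheme, adding a constant to all rewards shifts all entries of $Q_n$ equally and changes neither the policies nor the gaps. We may therefore use rewards in $[-R_{\max}/2,R_{\max}/2]$. Put

$$
\rho=2\epsilon l_r,\qquad p=2\epsilon l_{tv},\qquad w=\frac{\gamma pR_{\max}}{2(1-\gamma)},\qquad b=\rho+2w=2\epsilon L,\qquad\gamma'=\gamma(1-p).
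$$

The hypotheses give $\gamma p\le(1-\gamma)^2/4$. Hence $p\le1/8$ and $1-\gamma'\le\frac98(1-\gamma)$.

Let $q_j=(1+12j(1-\alpha))^{-1/2}$, which is convex in $j$. Jensen's inequality for the geometric distribution, together with $1-\alpha\gamma\ge\max\{1-\alpha,1-\gamma\}$, gives

$$
\Sigma:=\sum_{j\ge1}\gamma'^{\,j-1}q_j\ge\frac1{\sqrt{(1-\gamma')(1-\gamma'+12(1-\alpha))}}>\frac1{4\sqrt{(1-\gamma)(1-\alpha\gamma)}} . \tag{11}
$$

Fix $0<g<\gamma b\Sigma$. Choose $J$ and $\delta>0$ such that

$$
\gamma b\sum_{j=1}^J\gamma'^{\,j-1}(q_j-\delta)>g. \tag{12}
$$

The construction also uses thresholds $\tau_1,\dots,\tau_J\in(0,1)$ and a number $\eta\in(0,1/4)$, all chosen in Lemma 7. A small $\theta>0$ is chosen last. Let $\kappa=1-\gamma/2$, $C=\epsilon l_r/4$, and $K=\gamma C/(2\kappa)$.

**The MDP.** The actions are $a\in\{0,1\}$. The states lie on a line, in groups separated by more than $\max\{\epsilon,R_{\max}/l_r,1/l_{tv}\}$. A state forms its own group unless stated otherwise.

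- *Absorbing states.* The states $\oplus,\ominus,\odot$ have rewards $R_{\max}/2$, $-R_{\max}/2$, and $0$.

- *Oscillator.* The states $o_1,o_2,o_3$ form a group at offsets $0,\epsilon/2,\epsilon$. Let $\nu$ be uniform on $\{o_3,o_4\}$, where the state $o_4$ has reward $0$ and transition law $\nu$ under both actions. From $o_1$ and $o_3$, action $1$ leads to $o_1$ and action $0$ leads to $o_2$. The state $o_2$ moves in the same way with probability $1-\theta$, and follows $\nu$ otherwise. The rewards are
$$
\begin{aligned}
R(o_1,a)&=\gamma\theta K(2+\eta)a,\\
R(o_2,a)&=R(o_1,a)+\theta K\big(2-(1-2\eta)a\big),\\
R(o_3,a)&=R(o_1,a)+Ca.
\end{aligned}
$$

- *Chain.* For each $1\le j\le J$, the states $u_j^\lambda$ with $\lambda\in\{0,\frac12,1\}$ form a group at offsets $2\epsilon\lambda$. At $u_j^\lambda$, action $a$ earns $\lambda a\rho+(1-a)\theta K\tau_j$. It leads to $u_{j+1}^1$ with probability $1-p-\theta$, to $\oplus$ with probability $\lambda ap$, and to $\ominus$ with probability $(1-\lambda a)p$. With the remaining probability $\theta$, it follows $\nu$ if $a=1$ and leads to $\odot$ if $a=0$. We set $u_{J+1}^1=\odot$.

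- *Head.* At the state $x$, action $1$ earns $0$ and leads to $u_1^1$. Action $0$ stays at $x$ and earns $r=(1-\gamma)G-g$, where $G=\gamma(b-w)\sum_{j=1}^J\gamma'^{\,j-1}$.

We have $\rho\le R_{\max}/4$ and $|r|\le b/(1-\gamma)\le R_{\max}/4$, so the rewards are in range for small $\theta$. Assumption 1 holds between groups by their separation, within chain groups by the choice of $\rho$ and $p$, and within the oscillator for small $\theta$.

Write $v_n=v_{Q_n}$ and $Y_n=(\Phi(FQ))_n$, and work on the almost sure event $Q_n-Y_n\to0$. Constants in $O(\theta)$ are deterministic and do not depend on $n$ or $\theta$. Terms $o(1)$ vanish as $n\to\infty$ with $\theta$ fixed. We write $\approx$ for equality up to $O(\theta)+o(1)$. By Lemma 4(i), $\Phi$ preserves this relation.

The observations $o_1,o_2,o_3$ have the same $\epsilon$-ball, so they share a maximin action $\sigma_n$. Define

$$
z_0=0,\qquad z_{n+1}=(1-\kappa\alpha_n)z_n+\kappa\alpha_n\sigma_n .
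$$

**Lemma 6.** *For small $\theta$, we have $Y_n(o_4,a)\approx Kz_n$, and $\sigma_n$ changes infinitely often. For large $n$, a change from $\sigma_n=1$ to $\sigma_{n+1}=0$ requires $z_n\ge1-2\eta$, and the opposite change requires $z_n\le2\eta$.*

*Proof.* Let $u$ be the limit superior of the largest $|Q_n(o_i,a)|$ with $i\in\{1,2\}$. Lemma 4 gives $u\le\gamma u+O(\theta)$, so these entries are $\approx0$.

The states $o_1$ and $o_3$ have the same deterministic transitions. Thus, even in a sampled scheme,

$$
Q_n(o_3,a)=Q_n(o_1,a)+Ca\,(\Phi1)_n\ge Q_n(o_1,a).
$$

In particular, $v_n(o_3)\approx C\sigma_n$.

The value $Y_n(o_4,a)$ does not depend on $a$ and equals $v_n(o_4)+o(1)$. Its recursion is therefore

$$
Y_{n+1}(o_4,a)=(1-\kappa\alpha_n)Y_n(o_4,a)+\kappa\alpha_n\big(K\sigma_n+O(\theta)+o(1)\big).
$$

Lemma 4(i) gives $Y_n(o_4,a)\approx Kz_n$.

Since $Y_n(o_4,a)=\gamma(\Phi\,\mathbb E_\nu v)_n$, a branch that follows $\nu$ with probability $\theta$ contributes exactly $\theta Y_n(o_4,a)$ to an entry of $Y_n$. Hence, for large $n$,

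$$
Q_n(o_2,a)-Q_n(o_1,a)=\theta K\big(2-(1-2\eta)a+z_n+O(\theta)\big)+o(1)>0 .
$$

The minimum over the group is thus attained at $o_1$ for both actions. With $\varphi_n=Q_n(o_1,1)-Q_n(o_1,0)$, we get $\sigma_n=1$ if $\varphi_n>0$ and $\sigma_n=0$ if $\varphi_n<0$.

Updates at $o_1$ have no sampling noise. Therefore $\varphi_{n+1}=(1-\alpha_n)\varphi_n+\alpha_nI_n$, where

$$
I_n=\gamma\theta K(2+\eta)+\gamma\big(v_n(o_1)-v_n(o_2)\big)=\gamma\theta K\big(\eta+(1-2\eta)\sigma_n-z_n+\xi_n\big),
$$

and $|\xi_n|\le\eta/2$ for small $\theta$ and large $n$.

If $\sigma_n=1$ and $z_n<1-2\eta$, then $\varphi_n\ge0$ and $I_n>0$, so $\sigma_{n+1}=1$. Similarly, $\sigma_n=0$ and $z_n>2\eta$ imply $\sigma_{n+1}=0$.

If $\sigma_n$ were eventually $1$, then $z_n\to1$ and $\limsup I_n<0$. This would force $\varphi_n<0$ eventually, a contradiction. The case where $\sigma_n$ is eventually $0$ is symmetric. ∎

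We next relate the chain to the oscillator. The values of $\oplus$ and $\ominus$ converge to $\pm R_{\max}/(2(1-\gamma))$, and $v_n(\odot)=0$. Thus

$$
\begin{aligned}
Q_n(u_j^\lambda,a)&=Q_n(u_j^0,a)+\lambda ab+o(1),\\
Q_n(u_j^0,1)-Q_n(u_j^0,0)&=\theta K\big(z_n-\tau_j+O(\theta)\big)+o(1).
\end{aligned}\tag{13}
$$

Let $\chi_n^j=1-\pi_{Q_n}(u_j^{1/2})$. The ball around $u_j^{1/2}$ is its whole group. For small $\theta$ and large $n$, (13) gives

$$
\chi_n^j=0\ \text{ if }z_n>\tau_j+\eta,\qquad\chi_n^j=1\ \text{ if }z_n<\tau_j-\eta. \tag{14}
$$

**Lemma 7.** *The thresholds and $\eta$ can be chosen so that, for all small $\theta$, infinitely many $n$ satisfy*

$$
(\Phi^j\chi^j)_n-(\Phi^{j+1}\chi^j)_n\ge q_j-\delta\qquad\text{for all }1\le j\le J.
$$

*Proof.* Put $t_n=\sum_{i<n}\alpha_i$, and let $X_i$ be auxiliary independent Bernoulli($\alpha_i$) variables. For $l\ge1$, the value $(\Phi^lf)_n$ is a combination of $f_0,\dots,f_{n-1}$ with nonnegative weights of total at most $1$. The indices $m,\dots,n-1$ together have weight

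$$
\Pr(X_m+\dots+X_{n-1}\ge l). \tag{15}
$$

Indeed, conditioning on the last variable shows that these probabilities obey the recursion defining $\Phi$. By Chebyshev's inequality, there is $T>J+2$ such that the indices with $t_n-t_i>T$ have total weight at most $\delta/4$ for every $l\le J+1$.

Take a large $n_0$ with $\sigma_{n_0-1}=1$ and $\sigma_{n_0}=0$. By Lemma 6 there are infinitely many such times, and $z_{n_0}\ge1-2\eta$. We describe $z$ near $n_0$, using $1-\kappa a\ge(1-\kappa)^a$ for $a\in[0,1]$.

- *Before $n_0$.* We always have $1-z_{i+1}\ge(1-\kappa\alpha_i)(1-z_i)$. Hence $1-z_i\le2\eta(1-\kappa)^{-T}$ when $0\le t_{n_0}-t_i\le T$. For small $\eta$, (14) gives $\chi_i^j=0$ at these indices.

- *After $n_0$.* The action stays $0$ while $z>2\eta$. If $(1-2\eta)(1-\kappa)^{J+2}>2\eta$, then $z_i=z_{n_0}\prod_{h=n_0}^{i-1}(1-\kappa\alpha_h)$ whenever $0\le t_i-t_{n_0}\le J+2$.

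*Case $\alpha>0$.* Put $M_j=\lfloor j/\alpha\rfloor$, $M=M_J+1$, and $\tau_j=(1-\kappa\alpha)^{M-M_j-1/2}$. Let $n=n_0+M$. For $0\le i\le M$, the value $z_{n_0+i}$ is within $2\eta+o(1)$ of $(1-\kappa\alpha)^i$. Take $\eta$ small. Among the indices $i<n$ with $t_n-t_i\le T$, (14) then gives $\chi_i^j=1$ exactly for the last $M_j$. Let $N_j$ be Binomial($M_j,\alpha$).

*Case $\alpha=0$.* Put $\tau_j=e^{-\kappa(J+1-j)}$, and let $n$ be the first index with $t_n-t_{n_0}\ge J+1$. For $n_0\le i\le n$, the value $z_i$ is within $2\eta+o(1)$ of $e^{-\kappa(t_i-t_{n_0})}$. Given $\delta'\in(0,1)$, take $\eta$ small. Then $\chi_i^j=1$ when $0<t_n-t_i\le j-\delta'$, and $\chi_i^j=0$ when $j+\delta'\le t_n-t_i\le T$. As $n_0\to\infty$, the sums of the $X_i$ over $0<t_n-t_i\le j\pm\delta'$ converge in law to Poisson($j\pm\delta'$). Let $N_j$ be Poisson($j$), and choose $\delta'$ small.

In both cases, (15) shows that $(\Phi^l\chi^j)_n$ is within $\delta/2$ of $\Pr(N_j\ge l)$ for $l\in\{j,j+1\}$ and large $n_0$. The difference in the lemma is therefore at least $\Pr(N_j=j)-\delta$.

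It remains to show that $\Pr(N_j=j)\ge q_j$. The integer $j$ is a mode of $N_j$, and $\operatorname{Var}N_j\le j(1-\alpha)$. Add to $N_j$ an independent uniform variable on $[0,1]$. The sum has density at most $\Pr(N_j=j)$ and variance at most $j(1-\alpha)+1/12$. A density bounded by $h$ has variance at least $1/(12h^2)$, which gives the claim. ∎

*Proof of Theorem 3.* At $u_j^1$ the attacker can report $u_j^1$ or $u_j^{1/2}$. By (13), for small $\theta$ and large $n$, the first report induces action $1$, and $Q_n(u_j^1,1)>Q_n(u_j^1,0)$. Therefore

$$
v_n(u_j^1)=Q_n(u_j^1,1-\chi_n^j)\approx\gamma'\big(\Phi v(u_{j+1}^1)\big)_n+b-w-b\chi_n^j .
$$

Unrolling the chain gives

$$
Q_n(x,1)\approx G-D_n,\qquad D_n=\gamma b\sum_{j=1}^J\gamma'^{\,j-1}(\Phi^j\chi^j)_n\ge0 .
$$

The state $x$ cannot be perturbed, so $v_n(x)\ge Q_n(x,1)$. It follows that

$$
Q_n(x,0)=\big(\Phi(r+\gamma v(x))\big)_n\ge G-g-\gamma(\Phi D)_n-O(\theta)-o(1).
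$$

Subtracting and using $\Phi D\ge0$, we obtain

$$
Q_n(x,0)-Q_n(x,1)\ge D_n-(\Phi D)_n-g-O(\theta)-o(1).
$$

By Lemma 7 and (12), the right side is positive for infinitely many $n$ once $\theta$ is small.

For each such $n$, the policy $\pi_{Q_n}$ stays at $x$ forever. Its value there is $r/(1-\gamma)=G-g/(1-\gamma)$. Always playing action $1$ shows that $V^*(x)\ge G-O(\theta)$. Thus

$$
Q^*(x,0)-Q^{\tilde\pi_n}(x,0)\ge\frac{\gamma g}{1-\gamma}-O(\theta)\qquad\text{for infinitely many }n.
$$

We can take $g$ arbitrarily close to $\gamma b\Sigma=\Delta_0\Sigma$ and then $\theta$ arbitrarily small. Every number below $\gamma\Delta_0\Sigma/(1-\gamma)$ is therefore a lower bound on the limit superior for some MDP of this form. The first claim follows from the strict inequality (11). For $\alpha=1$ we have $\Sigma=1/(1-\gamma+2\gamma\epsilon l_{tv})$, which gives the second. ∎
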